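# An Edgeworth expansion for the kernel lag-window white noise test for functional time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Characiejus and Rice (2018) showed that a white noise test statistic built from a lag-window estimator of the spectral density operator is asymptotically standard normal for independent, identically distributed observations in a Hilbert space. Under exactly their assumptions, we prove a uniform Edgeworth expansion for this statistic. With sample size $n$ and bandwidth $p_n$, the error of the normal approximation is of exact order $p_n^{-1/2}+p_n/n$, so that its best possible order is $n^{-1/3}$. Four moments suffice, and no smoothness of the distribution is needed. Under stronger moment conditions, the expansion also holds for a class of dependent white noises that includes functional GARCH processes with symmetric innovations. The dependence enters only through an explicit location term. We determine when a power transformation improves the order of the error, and we give a corrected test whose size error is $O(n^{-1/2})$ for suitable bandwidths.

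## 1 Introduction

This paper concerns the accuracy of general white noise tests for functional time series. Such tests aggregate sample autocovariance operators over a number of lags that grows with the sample size. Their critical values often come from a normal limit, and it is then important to know how far the null distribution is from that limit.

The available tests work either in the time domain or in the spectral domain. Time domain tests include those of Horváth et al. (2013) and Kokoszka et al. (2017). Bücher et al. (2020), Bai et al. (2025) and Chang et al. (2026) treat non-stationary or high-dimensional functional series. In the spectral domain, Hong (1996) compared a lag-window estimator with a flat spectrum and obtained a normal limit for independent scalar observations. Shao (2011) and Xiao and Wu (2014) obtained normal limits for dependent scalar series. Characiejus and Rice (2018), hereafter CR, extended Hong's theorem to Hilbert spaces, assuming independence, four moments, $p_n\to\infty$ and $p_n/n\to0$. They conjectured that independence can be replaced by weak dependence.

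Much less is known about the error in these normal limits. Ljung and Box (1978) studied finite sample moments of scalar portmanteau statistics, and Chen and Deo (2004) used approximate moments to choose a power transformation that reduces skewness. Fan and Linton (2003) and Gao and Gijbels (2008) derived Edgeworth expansions for kernel specification tests in regression, whose leading terms are quadratic forms. The statistic of Hong and CR is of degree four. To our knowledge, no rate of convergence has been established for it, even for real valued data.

In this paper, we show that the statistic $T_n$ of CR satisfies, uniformly in $x$,
$$
P(T_n\le x)=\Phi(x)-\phi(x)\Big\{b_n+\frac{v_n}{2}x+\frac{\kappa_n}{6}(x^2-1)\Big\}+o\big(p_n^{-1/2}+p_n/n\big),
$$
with explicit coefficients. Here $\Phi$ and $\phi$ are the standard normal distribution function and density. The skewness $\kappa_n$ has order $p_n^{-1/2}$, the excess variance $v_n$ has order $p_n/n$, and $b_n$ measures the serial correlation of the squared norms of the observations. This strengthens Theorem 1 of CR without adding any assumption. It also confirms their conjecture for a class of conditionally heteroscedastic white noises.

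The proof replaces the martingale central limit theorem by Stein's method. The leading part of $T_n$ is a degenerate statistic in the sense of de Jong (1990). Berry–Esseen upper bounds for such statistics are due to Privault and Serafin (2022) and Döbler (2024). We handle indicator test functions by the symmetrization device of Shao and Zhang (2019), and remainders in the spirit of Chen and Shao (2007). To extract the skewness term we use the spectral viewpoint of Ledoux (2012). Edgeworth expansions on Wiener chaos were obtained by Nourdin and Peccati (2009) and, from the spectral viewpoint, by Mansanarez et al. (2025). We prove in full the non-Gaussian version that we need.

Section 2 states the expansion and its consequences for transformed and corrected tests. Section 3 discusses what remains open. The proofs are in the Appendix, after the references.

## 2 Statement of method and main results

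Let $\mathbb H$ be a real separable Hilbert space, and let $(x\otimes y)(z)=\langle z,y\rangle x$. Operators carry the Hilbert–Schmidt norm $\|\cdot\|_{\rm HS}$, and $\|X\|_q=(E\|X\|^q)^{1/q}$ for a random element $X$. Throughout, $\{u_t\}_{t\in\mathbb Z}$ is a strictly stationary $\mathbb H$-valued sequence with mean zero and covariance operator $\mathcal C=E[u_0\otimes u_0]\ne0$. We put $\tau_r=\operatorname{Tr}\mathcal C^r$ and $Y_t=\|u_t\|^2$.

**Assumption 1.** One of the following holds.

(a) The $u_t$ are independent and $\|u_0\|_4<\infty$.

(b) There is a $\sigma$-field $\mathcal G$ given which the $u_t$ are independent with $E[u_t\mid\mathcal G]=0$. Moreover, $u_t=g(\varepsilon_t,\varepsilon_{t-1},\dots)$ for a measurable $g$ and independent, identically distributed $\varepsilon_t$, and
$$
\|u_0\|_{16}<\infty,\qquad\sum_{m\ge1}\nu_m<\infty,\qquad \nu_m=\|u_0-u_0^{(m)}\|_{16}.
$$
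Here $u_t^{(m)}$ is obtained by replacing $\varepsilon_{t-m},\varepsilon_{t-m-1},\dots$ by independent copies, drawn afresh for each $t$.

Case (a) is the setting of CR, and in this case we take $\mathcal G$ to be trivial. The summability condition in (b) is the $L^{16}$-$m$-approximability of Hörmann and Kokoszka (2010).

Conditional independence holds for the functional GARCH model $u_t=\sigma_t\varepsilon_t$ of Aue et al. (2017) whenever $\varepsilon_t$ and $-\varepsilon_t$ have the same law. Indeed, let $\mathcal G$ be generated by the $\varepsilon_t\otimes\varepsilon_t$, which determine every $\sigma_t$ and determine each $\varepsilon_t$ up to its sign. It also holds for stochastic volatility models in which $\{\sigma_t\}$ is independent of the centered innovations, with $\mathcal G$ generated by $\{\sigma_t\}$.

### 2.1 Definition of test statistic and null expansion

Our conditions on the kernel $k$ and the bandwidth $p_n$ are those of CR.

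**Assumption 2.** The function $k:\mathbb R\to[-1,1]$ is even, has finitely many discontinuities, and is continuous at zero with $k(0)=1$. For some $\alpha>1/2$, $k(x)=O(x^{-\alpha})$ as $x\to\infty$.

**Assumption 3.** $p_n\to\infty$ and $p_n=o(n)$.

Let $\hat{\mathcal C}_n(j)=n^{-1}\sum_{t=j+1}^nu_t\otimes u_{t-j}$, $\hat\tau_r=\operatorname{Tr}\hat{\mathcal C}_n(0)^r$ and $a_j=k^2(j/p_n)$. Sums over lags run from $1$ to $n-1$. Define
$$
A_r=\sum_ja_j^r,\qquad C_n=\sum_j\Big(1-\frac jn\Big)a_j,\qquad D_n=\sum_j\Big(1-\frac jn\Big)\Big(1-\frac{j+1}n\Big)a_j^2 .
$$
The statistic of CR is
$$
T_n=\frac{S_n-\hat\tau_1^2C_n}{\hat\tau_2\sqrt{2D_n}},\qquad S_n=n\sum_ja_j\|\hat{\mathcal C}_n(j)\|_{\rm HS}^2 .
$$
Here $S_n$ is proportional to the integrated squared distance between the lag-window estimator of the spectral density operator and $(2\pi)^{-1}\hat{\mathcal C}_n(0)$. All statistics are set to zero if $\hat\tau_2=0$.

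With $B_n=\tau_2\sqrt{2D_n}$, the coefficients of the expansion are
$$
b_n=\frac1{B_n}\sum_j\Big(1-\frac jn\Big)a_j\operatorname{Cov}(Y_0,Y_j),
$$
$$
v_n=\frac{4\tau_4}{n^2B_n^2}\sum_{j,l}(n-j-l)_+a_ja_l,\qquad \kappa_n=\frac{8\tau_3^2A_3}{B_n^3}.
$$
Finally, let
$$
\Psi_n(x)=\Phi(x)-\phi(x)\Big\{b_n+\frac{v_n}2x+\frac{\kappa_n}6(x^2-1)\Big\},\qquad \delta_n=\frac1{\sqrt{p_n}}+\frac{p_n}n .
$$
Note that $\delta_n\ge n^{-1/3}$. The following is our main result.

**Theorem 1.** *Under Assumptions 1–3,*
$$
\sup_{x\in\mathbb R}|P(T_n\le x)-\Psi_n(x)|=o(\delta_n).
$$
*If $\alpha>3/4$, the supremum is $O(\delta_n^2+\sqrt{\log n/n})$, and the error is $O(\delta_n^2+n^{-1/2})$ uniformly over bounded sets of $x$.*

The condition $\alpha>3/4$ holds for all compactly supported kernels and for the Daniell and quadratic spectral kernels. With $K_r=\int_0^\infty k^{2r}(x)\,dx$, dominated convergence gives
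$$
\sqrt{p_n}\,b_n\to\frac{\sum_{j\ge1}\operatorname{Cov}(Y_0,Y_j)}{\tau_2\sqrt{2K_2}},\qquad
\frac n{p_n}v_n\to\frac{2\tau_4K_1^2}{\tau_2^2K_2},\qquad
\sqrt{p_n}\,\kappa_n\to\frac{8\tau_3^2K_3}{\tau_2^3(2K_2)^{3/2}}. \tag{1}
$$
The last two limits are positive. The functions $\phi$, $x\phi$ and $(x^2-1)\phi$ are linearly independent, so $\sup_x|\Psi_n-\Phi|\asymp|b_n|+v_n+\kappa_n\asymp\delta_n$. This yields the exact rate.

**Corollary 1.** *Under Assumptions 1–3,*
$$
\sup_{x\in\mathbb R}|P(T_n\le x)-\Phi(x)|\asymp p_n^{-1/2}+p_n/n .
$$
*The smallest possible order is $n^{-1/3}$, and it is attained precisely when $p_n\asymp n^{2/3}$.*

*Remark 1.* For independent data, $b_n=0$. For each $z>1$, the test that rejects when $T_n>z$ then exceeds its nominal level by an amount of exact order $\delta_n$. Under (b), a positive value of $\sum_{j\ge1}\operatorname{Cov}(Y_0,Y_j)$ adds a further excess of order $p_n^{-1/2}$. Both signs agree with the simulations of CR.

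### 2.2 Effect of the power transformation

Let $h_n=B_n/(\tau_1^2C_n)$. A hat on $h_n$, $v_n$, $\kappa_n$ or $\beta_n^*$ means that each $\tau_r$ is replaced by $\hat\tau_r$. The transformed statistic of Chen and Deo (2004) and CR can be written as
$$
T_n^\beta=\frac{(1+\hat h_nT_n)^\beta-1}{\beta\hat h_n}-\frac{(\beta-1)\hat h_n}{2},
$$
with the logarithmic limit at $\beta=0$. An approximate skewness calculation leads CR to the exponent
$$
\beta_n^*=1-\frac23\Big(\frac{\tau_1\tau_3}{\tau_2^2}\Big)^2\frac{A_1A_3}{A_2^2}.
$$

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\beta_n$ be a bounded real sequence. For each $x$,*
$$
P(T_n^{\beta_n}\le x)=\Phi(x)-\phi(x)\Big\{b_n+\frac{v_n}2x+\frac{(\beta_n-\beta_n^*)h_n}2(x^2-1)\Big\}+o(\delta_n).
$$
*The estimated exponent $\hat\beta_n^*$ gives the same expansion as $\beta_n^*$.*

*Remark 2.* The exponent $\hat\beta_n^*$ therefore removes the skewness term, but no exponent affects the other two terms. For independent data and $x\neq0$, it reduces the error to $o(\delta_n)$ if and only if $p_n=o(n^{2/3})$.

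CR also use a simpler exponent in which $\tau_1\tau_3/\tau_2^2$ is replaced by one. By the equality case of the Cauchy–Schwarz inequality, that exponent removes the leading skewness term only if all non-zero eigenvalues of $\mathcal C$ are equal.

### 2.3 A corrected test and its consistency

The term $b_n$ comes from the diagonal part of $S_n$,
$$
S_n^{\rm d}=\frac1n\sum_ja_j\sum_{t=1}^{n-j}Y_tY_{t+j}.
$$
We delete this part, as Feng et al. (2022) do for high-dimensional data, and absorb the other two terms into a Cornish–Fisher critical value:
$$
T_n^\circ=\frac{S_n-S_n^{\rm d}}{\hat\tau_2\sqrt{2D_n}},\qquad
\hat z_n=z+\frac{\hat v_n}2z+\frac{\hat\kappa_n}6(z^2-1).
$$

**Theorem 3.** *Under Assumptions 1–3, for each $z\in\mathbb R$,*
$$
P(T_n^\circ>\hat z_n)=1-\Phi(z)+O(\delta_n^2+n^{-1/2}).
$$
*In particular, the size error is $O(n^{-1/2})$ if $n^{1/2}\le p_n\le n^{3/4}$.*

*Remark 3.* The correction preserves consistency. Consider an alternative with bounded fourth moments under which $\hat\tau_2$ and $\sqrt{p_n}\,T_n/n$ have positive limits in probability. CR establish this, in their Theorem 2 and its proof, for the serially correlated sequences that they consider. Markov's inequality gives $T_n^\circ-T_n=O_P(\sqrt{p_n})=o_P(n/\sqrt{p_n})$. Also $\hat z_n\to z$, because $\hat\tau_4\le\hat\tau_2^2$ and $\hat\tau_3^2\le\hat\tau_2^3$. Hence the power tends to one.

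## 3 Conclusion

The error of the normal approximation to $T_n$ has three leading components. Skewness decreases with the bandwidth, excess variance increases with it, and volatility clustering shifts the location. The power transformation addresses the first, and the test of Theorem 3 removes all three.

These results are asymptotic, concern deterministic bandwidths, and have not been examined here by simulation. We do not claim that sixteen moments are necessary in Assumption 1(b). The expansion for weak white noises without a conditionally independent structure remains open.

# Appendix

## A Proof of Theorem 1

CR approximate $T_n$ by a martingale and discard terms that vanish in probability. Some of those terms matter at order $\delta_n$. We therefore keep the whole part of degree four and use its Hoeffding structure given $\mathcal G$. We first state three lemmas. Lemma 1 is proved in Appendix B, and Lemmas 2 and 3 in Section A.1.

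Write $p=p_n$ and $B=B_n$, and let $n$ be large. The constants in $\lesssim$ depend only on $k$ and the law of $\{u_t\}$. In Lemma 1 and Appendix B they are absolute. Assumptions 2 and 3 give
$$
a_j\lesssim\min\{1,(p/j)^{2\alpha}\},\qquad A_1,A_2,A_3,C_n,D_n,B^2\asymp p,\qquad \sum_jja_j^3\lesssim p^2. \tag{2}
$$

Let $X_1,\dots,X_n$ be independent, with independent copies $X_1',\dots,X_n'$. For a function $F$ of $X_1,\dots,X_n$, let $F^t$ be its value when $X_t$ is replaced by $X_t'$, and put $\Delta_tF=F-F^t$. We write $E'$ for integration over the copies and $E_t$ for integration over $X_t$.

The Hoeffding decomposition of $F\in L^2$ is the orthogonal sum of the components $F_I=\prod_{t\in I}(1-E_t)\prod_{t\notin I}E_tF$. Put $J_dF=\sum_{|I|=d}F_I$. The degree of $F$ is the largest $d$ with $J_dF\ne0$. For $F,G\in L^2$,
$$
\mathcal NF:=\sum_tE'\Delta_tF=\sum_dd\,J_dF,\qquad \sum_tE[\Delta_tF\,\Delta_tG]=2E[G\,\mathcal NF]. \tag{3}
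$$
For $W=J_4W\in L^4$, define $\sigma^2=EW^2$ and
$$
\Gamma=\frac18\sum_tE'(\Delta_tW)^2,\qquad\gamma^2=\operatorname{Var}\Gamma,
$$
$$
\rho^2=\sum_tE(\Delta_tW)^4+\sum_{s\ne t}E[(\Delta_tW)^2(\Delta_s\Delta_tW)^2].
$$

**Lemma 1.** *Let $W=J_4W\in L^4$, $L=J_1L\in L^2$, $R\in L^2$ and $b\in\mathbb R$. Put $\ell=\|L\|_2$ and*
$$
\eta=\eta(R)=E|R|+\sum_tE\big[(|\Delta_tW|+|\Delta_tL|)\,|\Delta_tR|\big].
$$
*Then*
$$
\begin{aligned}
\sup_x\Big|P(b+W+L+R\le x)&-\Phi(x)+\phi(x)\Big\{b+\frac{\sigma^2-1}2x+\frac{EW^3}6(x^2-1)\Big\}\Big|\\
&\lesssim b^2+(\sigma^2-1)^2+\gamma^2+\rho+\eta+\ell^2+\gamma\sqrt\ell .
\end{aligned}
$$

The next lemma collects the consequences of weak dependence. Put $\xi_t=Y_t-\tau_1$.

**Lemma 2.** *Under Assumptions 1–3, $\sum_{j\ge1}|\operatorname{Cov}(Y_0,Y_j)|<\infty$, and for real weights $w_t$,*
$$
\Big\|\sum_tw_t\xi_t\Big\|_q^2\lesssim\sum_tw_t^2,\qquad
\|\hat{\mathcal C}_n(0)-\mathcal C\|_2^2\lesssim\frac1n,\qquad
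\operatorname{Var}\Big(\sum_{1\le s<t\le n}a_{t-s}\xi_s\xi_t\Big)\lesssim np .
$$
*Here $q=2$ in case (a) and $q=4$ in case (b).*

Let $\mathcal I$ be the family of sets $I=\{r,r+j,r+l,r+j+l\}\subset\{1,\dots,n\}$ with $1\le j<l$. In the rest of Appendix A, $W=\sum_{I\in\mathcal I}W_I$, where
$$
W_I=\frac2{nB}\Big[a_j\langle u_r,u_{r+l}\rangle\langle u_{r+j},u_{r+j+l}\rangle+a_l\langle u_r,u_{r+j}\rangle\langle u_{r+l},u_{r+j+l}\rangle\Big]. \tag{4}
$$
We use the preceding notation with $X_t=u_t$ under the regular conditional law given $\mathcal G$. Each $W_I$ is linear in four distinct, conditionally centered observations, so $W=J_4W$. The quantities $\sigma,\gamma,\rho,\ell,\eta$ are now $\mathcal G$-measurable random variables, and $E$ below denotes unconditional expectation.

**Lemma 3.** *Under Assumptions 1–3,*
$$
E\gamma^2\lesssim1/p,\qquad E\rho^2\lesssim1/n,\qquad\operatorname{Var}(\sigma^2)\lesssim1/n,
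$$
$$
EW^2=1+v_n+O(1/p),\qquad EW^3=\kappa_n+O(1/p+n^{-1/2}).
$$

**Proof of Theorem 1.** *The off-diagonal part.* We have
$$
S_n=\frac1n\sum_ja_j\sum_{s,t=j+1}^n\langle u_s,u_t\rangle\langle u_{s-j},u_{t-j}\rangle .
$$
The terms with $s=t$ sum to $S_n^{\rm d}$. For $s<t$, put $r=s-j$ and $l=t-s$. Separating $l\ne j$ from $l=j$ gives
$$
S_n-S_n^{\rm d}=B(W+R_1),\qquad R_1=\frac2{nB}\sum_ja_j\sum_{r=1}^{n-2j}\langle u_r,u_{r+j}\rangle\langle u_{r+j},u_{r+2j}\rangle. \tag{5}
$$
Two distinct summands of $R_1$ differ in their smallest or in their largest time index. Their product is then linear in one observation, so they are orthogonal. Thus $\|R_1\|_2^2\lesssim nA_2/(nB)^2\lesssim1/n$.

*The diagonal part.* Substituting $Y_t=\tau_1+\xi_t$ and $\hat\tau_1=\tau_1+n^{-1}\sum_t\xi_t$ gives
$$
\frac{S_n^{\rm d}-\hat\tau_1^2C_n}B=b_n+\Lambda+R_2+R_3-\sum_t\zeta_t, \tag{6}
$$
where, with $e_t=\sum_{j\le t-1}a_j+\sum_{j\le n-t}a_j$,
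$$
\Lambda=\frac{\tau_1}{nB}\sum_t(e_t-2C_n)\xi_t,\qquad R_2=\frac1{nB}\sum_{s<t}a_{t-s}(\xi_s\xi_t-E\xi_s\xi_t),
$$
$$
R_3=-\frac{C_n}{n^2B}\sum_{s\ne t}\xi_s\xi_t,\qquad\zeta_t=\frac{C_n\xi_t^2}{n^2B}.
$$
Lemma 2 gives $\|R_2\|_2\lesssim n^{-1/2}$. We also have $\|\sum_{s\ne t}\xi_s\xi_t\|_2\lesssim n$. In case (a) this follows from orthogonality. In case (b) it follows from Lemma 2 on writing the sum as $(\sum\xi_t)^2-\sum\xi_t^2$. Hence
$$
\|R_3\|_2+\sum_tE\zeta_t\lesssim\sqrt p/n\lesssim n^{-1/2}. \tag{7}
$$

The average of the $e_t$ is $2C_n$, and therefore
$$
\sum_t(e_t-2C_n)^2\le\sum_t(e_t-2A_1)^2\le4\sum_{t=1}^n\Big(\sum_{j\ge t}a_j\Big)^2 .
$$
By (2) and Lemma 2, $\lambda_n=\|\Lambda\|_2$ satisfies
$$
\lambda_n^2\lesssim\frac p{n^2}\sum_{t=1}^n\min\{1,(p/t)^{4\alpha-2}\}=
\begin{cases}o(p/n),&\alpha>1/2,\\ O(p^2/n^2),&\alpha>3/4.\end{cases} \tag{8}
$$

*Studentization.* Put $\omega=\min\{\hat\tau_2/\tau_2,2\}-1$. This is a Lipschitz function of $\hat{\mathcal C}_n(0)$ that vanishes at $\mathcal C$. Consequently $\|\omega\|_2\lesssim n^{-1/2}$ and $\|\Delta_t\omega\|_2\lesssim1/n$. Let
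$$
R_4=-\sum_t\min\{\zeta_t,1\},\qquad R=R_1+R_2+R_3+R_4-x\omega .
$$
By Lemma 2 and (7), outside an event of probability $O(n^{-1/2})$ we have $0<\hat\tau_2\le2\tau_2$ and $\max_t\zeta_t\le1$. There, (5) and (6) show that
$$
T_n\le x\iff b_n+W+\Lambda+R\le x .
$$

*Application of Lemma 1.* We apply the lemma given $\mathcal G$, with $b=b_n+E[\Lambda\mid\mathcal G]$ and $L=\Lambda-E[\Lambda\mid\mathcal G]$. Then $Eb=b_n$. By (1) and Lemma 3,
$$
Eb^2+E\ell^2\lesssim\frac1p+\lambda_n^2,\qquad E(\sigma^2-1)^2\lesssim\delta_n^2,\qquad E[\gamma\sqrt\ell]\lesssim\sqrt{\lambda_n/p}.
$$

It remains to bound $E\eta(R)$, and $\eta$ is subadditive. By (3), $\sum_tE(|\Delta_tW|+|\Delta_tL|)^2\lesssim1$. For $i\le3$, $R_i$ has degree at most three, so $\sum_tE(\Delta_tR_i)^2\le6ER_i^2\lesssim1/n$. The Cauchy–Schwarz inequality now gives
$$
E\eta(R_1+R_2+R_3-x\omega)\lesssim(1+|x|)n^{-1/2}.
$$
For $y\ge0$ and $0\le z\le1$, we have $yz\le z+\min\{y^2,y^4\}$. Taking $z=|\Delta_tR_4|$ yields
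$$
E\eta(R_4)\lesssim\sum_tE\zeta_t+E\rho^2+E\ell^2\lesssim n^{-1/2}+\lambda_n^2 .
$$

We take expectations in Lemma 1 and insert the values of $EW^2$ and $EW^3$ from Lemma 3. The result is
$$
|P(T_n\le x)-\Psi_n(x)|\lesssim\delta_n^2+(1+|x|)n^{-1/2}+\lambda_n^2+\sqrt{\lambda_n/p}. \tag{9}
$$
By (8), the last two terms are $o(\delta_n)$, and they are $O(\delta_n^2+n^{-1/2})$ if $\alpha>3/4$.

Finally, let $x_n=\sqrt{2\log n}$. The function $\Psi_n$ is within $O(\log n/n)$ of zero on $(-\infty,-x_n]$ and of one on $[x_n,\infty)$. By monotonicity of the distribution function, the error for $|x|>x_n$ is at most the larger of the errors at $\pm x_n$, plus $O(\log n/n)$. Since $\sqrt{\log n/n}=o(\delta_n)$, all assertions follow from (9). ∎

### A.1 Auxiliary lemmas

**Proof of Lemma 2.** In case (a), the assertions follow from independence and orthogonality. In case (b), we use the coupling of Wu (2005). A superscript $[r]$ means that $\varepsilon_r$ alone is replaced by an independent copy. Let $\theta_m=\|u_m-u_m^{[0]}\|_{16}$. Then $\theta_m=0$ for $m<0$ and $\theta_m\le2\nu_m$ for $m\ge1$, so $\sum_m\theta_m<\infty$.

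Let $\mathcal P_r=E[\,\cdot\mid\varepsilon_s,s\le r]-E[\,\cdot\mid\varepsilon_s,s<r]$. A real or Hilbert space valued function $F\in L^q$ of $u_1,\dots,u_n$ satisfies $F-EF=\sum_r\mathcal P_rF$ and $\|\mathcal P_rF\|_q\le\|F-F^{[r]}\|_q$. Since $\sum_r(\sum_{t=1}^n\theta_{t-r})^2\lesssim n$, orthogonality gives
$$
\|F-F^{[r]}\|_2\le M\sum_{t=1}^n\theta_{t-r}\ \text{ for all }r\quad\Longrightarrow\quad\|F-EF\|_2^2\lesssim nM^2. \tag{10}
$$

As $u_j^{(j)}$ is independent of $u_0$, we have $|\operatorname{Cov}(Y_0,Y_j)|\lesssim\nu_j$. Next, $\|\mathcal P_{t-m}\xi_t\|_4\lesssim\theta_m$. Burkholder's inequality gives $\|\sum_tw_t\mathcal P_{t-m}\xi_t\|_4\lesssim\theta_m(\sum w_t^2)^{1/2}$, and summing over $m$ proves the bound for linear forms. The bound for $\hat{\mathcal C}_n(0)$ is (10) with $M\lesssim1/n$.

For $F=\sum_{s<t}a_{t-s}\xi_s\xi_t$ we have
$$
F-F^{[r]}=\frac12\sum_s(\xi_s-\xi_s^{[r]})\sum_{t\ne s}a_{|t-s|}(\xi_t+\xi_t^{[r]}).
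$$
The inner sum has $L^4$ norm $O(\sqrt p)$, so (10) applies with $M\lesssim\sqrt p$. ∎

The proof of Lemma 3 rests on a counting lemma. For $I\in\mathcal I$ as in (4), put $c_I=(a_j+a_l)/(n\sqrt p)$, and put $c_I=0$ for all other sets. Independence in case (a), and Hölder's inequality in case (b), give
$$
\|W_I\|_4\lesssim c_I. \tag{11}
$$
The *weight* of $(I_1,\dots,I_m)\in\mathcal I^m$ is $\prod_ic_{I_i}$. The tuple is *closed* if no index belongs to exactly one of its sets. It is *connected* if the graph joining intersecting sets is connected. A *common index* is one that belongs to all $m$ sets.

**Lemma 4.**

(i) *For $m=3,4$, the closed $m$-tuples with a common index have total weight $O(n^{1-m/2})$.*

(ii) *The closed connected quadruples have total weight $O(1/p)$.*

(iii) *Fix $s\ne t$. Among closed pairs, and among closed triples without a common index, those whose union contains $s$ and $t$ have total weight $O(1/(np))$.*

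**Proof.** We have $c_I\le2/(n\sqrt p)$ and $\sum_{I\ni t}c_I\lesssim\sqrt p$. A set $t_1<t_2<t_3<t_4$ belongs to $\mathcal I$ exactly when $t_1+t_4=t_2+t_3$. Hence three given indices lie in at most three members of $\mathcal I$, and two lie in at most $3n$. With $Q(S)^2=\sum_{I\supset S}c_I^2$, it follows that
$$
Q(\emptyset)^2\lesssim1,\qquad Q(t)^2\lesssim\frac1n,\qquad Q(s,t)^2\lesssim\frac1{np},\qquad\sum_{s\ne t}Q(s,t)^2\lesssim1 .
$$

We use the following form of the Cauchy–Schwarz inequality. If each summation index occurs in at least two factors of a product of non-negative arrays, then the sum of the product is at most the product of the $\ell^2$ norms. To see this, sum over one index at a time, using Hölder's inequality and $\|\cdot\|_{\ell^r}\le\|\cdot\|_{\ell^2}$ for $r\ge2$.

There are finitely many patterns of coincidences among the indices of a tuple. Fix a closed pattern and freeze a set $S$ of its indices. Summing the weight over the other indices then gives $O(\prod_iQ(S\cap I_i))$.

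For (i), freezing the common index gives $\sum_tQ(t)^m\lesssim n^{1-m/2}$.

For (iii), every index lies in exactly two sets. Freezing $s$ and $t$ gives $O(Q(s,t)^2)$ or $O(Q(s,t)Q(s)Q(t))$, and both are $O(1/(np))$.

For (ii), part (i) lets us assume that there is no common index. The multiplicities of the indices add up to 16. So if one index $s$ has multiplicity three, another index $t$ does too. They lie together in either three or two of the sets. These cases contribute, up to constants,
$$
\sum_{s\ne t}Q(s,t)^3\lesssim(np)^{-1/2}\qquad\text{and}\qquad\sum_{s\ne t}Q(s,t)^2Q(s)Q(t)\lesssim1/n,
$$
and both bounds are $O(1/p)$.

Suppose finally that every multiplicity is two. By connectedness we may label the sets so that $|I_1\cap I_2|=r\in\{1,2,3\}$. Then also $|I_3\cap I_4|=r$. Let $M$ be the matrix whose rows are indexed by $(4-r)$-tuples and whose columns are indexed by $r$-tuples, with entry $c_I$ for the set $I$ that the two tuples form together.

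Summing over $I_1\cap I_2$ and $I_3\cap I_4$ leaves at most a product of two copies of $MM^{\mathsf T}$, viewed as arrays in the same $8-2r$ indices. The total weight is therefore at most
$$
\|MM^{\mathsf T}\|_{\rm HS}^2\le\|M\|_{\rm op}^2\|M\|_{\rm HS}^2\lesssim\|M\|_{\rm op}^2 .
$$
By Schur's test, $\|M\|_{\rm op}^2$ is at most the largest row sum times the largest column sum. For $r=2$, both are $O(p^{-1/2})$. For $r=1,3$, one is $O(\sqrt p)$ and the other is $O(1/(n\sqrt p))$. In each case the product is $O(1/p)$. ∎

**Proof of Lemma 3.** *The three bounds.* We have $\Delta_tW=\sum_{I\ni t}\Delta_tW_I$. Thus $64\gamma^2$ is the sum of
$$
\operatorname{Cov}\big(E'[\Delta_tW_{I_1}\Delta_tW_{I_2}],\,E'[\Delta_sW_{I_3}\Delta_sW_{I_4}]\ \big|\ \mathcal G\big)
$$
over all quadruples and all $t\in I_1\cap I_2$, $s\in I_3\cap I_4$. By conditional independence and centering, this covariance vanishes unless the quadruple is connected and closed. Each quadruple occurs at most 16 times. By (11), the expected absolute value of the covariance is at most a constant times the weight. Lemma 4(ii) gives $E\gamma^2\lesssim1/p$.

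Expanding $\rho^2$ in the same way leaves only closed quadruples with a common index, each a bounded number of times. Lemma 4(i) gives $E\rho^2\lesssim1/n$.

In case (a), $\sigma^2$ is constant. In case (b), $\sigma^2=E[F\mid\mathcal G]$ with $F=\sum_IW_I^2$, and Hölder's inequality gives
$$
\|F-F^{[r]}\|_2\lesssim\sum_Ic_I^2\sum_{t\in I}\theta_{t-r}\lesssim\frac1n\sum_{t=1}^n\theta_{t-r}.
$$
By (10), $\operatorname{Var}(\sigma^2)\le\operatorname{Var}F\lesssim1/n$.

*Reduction of the moments to case (a).* Only closed tuples contribute to $EW^2$ and $EW^3$. Triples with a common index contribute $O(n^{-1/2})$, by (11) and Lemma 4(i).

Consider any other closed pair or triple in case (b), and let $m$ be the smallest distance between two indices in its union. The variables $u_t^{(m)}$, for $t$ in the union, are independent and distributed as $u_0$. Substituting them for the $u_t$ changes $E\prod_iW_{I_i}$ by $O(\nu_m\prod_ic_{I_i})$, by multilinearity and Hölder's inequality. Bound $\nu_m$ by the sum of $\nu_{t-s}$ over $s<t$ in the union. By Lemma 4(iii), the total change is
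$$
O\Big(\frac1{np}\sum_{1\le s<t\le n}\nu_{t-s}\Big)=O(1/p).
$$
We may therefore assume that the $u_t$ are independent.

*The second moment.* For $r\ge2$, independence gives
$$
E[\langle u_1,u_2\rangle\langle u_2,u_3\rangle\cdots\langle u_r,u_1\rangle]=\tau_r .
$$
Hence (4) yields
$$
EW^2=\frac4{n^2B^2}\sum_{j\ne l}(n-j-l)_+(\tau_2^2a_j^2+\tau_4a_ja_l).
$$
Including the terms with $j=l$ changes this by $O(1/n)$. Since $\sum_l(n-j-l)_+=(n-j)(n-j-1)/2$, the completed sum equals $1+v_n$.

*The third moment.* A closed triple without a common index has the form $(P_2\cup P_3,P_1\cup P_3,P_1\cup P_2)$ for unique disjoint two-point sets $P_1,P_2,P_3$. The union of two disjoint pairs belongs to $\mathcal I$ exactly when the pairs have the same sum or the same length. Two of our three unions must be of the same type. So either all three pairs have the same sum, or all have the same length, and these cases are exclusive.

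In the first case, $P_i=\{r_i,z-r_i\}$ with $r_i<z/2$, and the two lags of $P_1\cup P_2$ are $|r_1-r_2|$ and $z-r_1-r_2$. There are $O(n^2)$ choices of $(z,r_1)$. For each of them, $\sum_{r_2}c_{P_1\cup P_2}$ and $\sum_{r_3}c_{P_1\cup P_3}$ are $O(\sqrt p/n)$, while $c_{P_2\cup P_3}\le2/(n\sqrt p)$. The contribution is $O(\sqrt p/n)$.

In the second case, $P_i=\{r_i,r_i+j\}$ and
$$
W_{P_1\cup P_2}=\frac2{nB}\Big[a_j\langle u_{r_1},u_{r_2}\rangle\langle u_{r_1+j},u_{r_2+j}\rangle+a_{|r_1-r_2|}\langle u_{r_1},u_{r_1+j}\rangle\langle u_{r_2},u_{r_2+j}\rangle\Big].
$$
Multiply out the three brackets. The product of the three first terms has expectation $a_j^3\tau_3^2$. For each $j$ there are $(n-j)^3+O(n^2)$ admissible choices of $(r_1,r_2,r_3)$. By (2), these products contribute
$$
\frac{8\tau_3^2}{B^3}\sum_ja_j^3\{1+O(j/n)\}=\kappa_n+O(\sqrt p/n).
$$
Each of the other seven products has a coefficient bounded by $a_ja_{|r_i-r_{i'}|}$ for some $i\ne i'$, or by $a_{|r_1-r_2|}a_{|r_1-r_3|}$. These coefficients sum to $O(n^2p^2)$ over $(j,r_1,r_2,r_3)$, so the contribution is again $O(\sqrt p/n)$. Since $\sqrt p/n\lesssim n^{-1/2}$, the lemma follows. ∎

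## B Proof of Lemma 1

We return to the general setting of independent $X_1,\dots,X_n$. From $\Delta_t(W^2)=2W\Delta_tW-(\Delta_tW)^2$ and $\mathcal NW=4W$ we get $\Gamma=W^2-\mathcal N(W^2)/8$. Hence
$$
J_d\Gamma=(1-d/8)J_d(W^2),\qquad E\Gamma=\sigma^2,\qquad E[\Gamma W]=\tfrac12EW^3. \tag{12}
$$
Since $W^2$ has degree at most eight, $\Gamma$ has degree at most seven. Also $|EW^3|\le2\gamma\sigma$.

The first lemma bounds the effect of crossing a level when one variable is resampled.

**Lemma 5.** *Let $U$ be a measurable function of $X_1,\dots,X_n$, let $y\in\mathbb R$, and put $\chi_t=\Delta_t\mathbf 1\{W+U>y\}$. Then*
$$
\sum_tE[(\Delta_tW)^2|\chi_t|]\lesssim\rho+\sum_tE\min\{|\Delta_tW|,|\Delta_tU|\}^2 .
$$

**Proof.** We have $(\Delta_tW)^2|\chi_t|=\Delta_tW|\Delta_tW|\chi_t$ unless $\Delta_tW$ and $\Delta_t(W+U)$ have opposite signs. In that event $|\Delta_tW|\le|\Delta_tU|$, which accounts for the last sum in the assertion.

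Let $H_t=E'[\Delta_tW|\Delta_tW|]$. Exchanging $X_t$ and $X_t'$ shows that $E_tH_t=0$ and
$$
\sum_tE[\Delta_tW|\Delta_tW|\chi_t]=2E\Big[\mathbf 1\{W+U>y\}\sum_tH_t\Big]\le2\Big\|\sum_tH_t\Big\|_2 .
$$
The operators $1-E_t$ are commuting orthogonal projections, so $E[H_sH_t]=E[(1-E_t)H_s\cdot(1-E_s)H_t]$. Therefore
$$
\Big\|\sum_tH_t\Big\|_2^2\le\sum_{s,t}\|(1-E_s)H_t\|_2^2 .
$$
A term with $s=t$ is at most $E(\Delta_tW)^4$. For $s\ne t$, use Jensen's inequality, the bound $\big|a|a|-a'|a'|\big|\le(|a|+|a'|)|a-a'|$, and the exchange of $X_s$ with $X_s'$. They bound the term by $4E[(\Delta_tW)^2(\Delta_s\Delta_tW)^2]$. The whole sum is at most $4\rho^2$. ∎

The second lemma shows that the regression on $W$ of a variable of degree below eight is nearly linear, in an integrated sense.

**Lemma 6.** *Suppose that $\sigma=1$, and let $V\in L^2$ have mean zero and degree at most seven. Then*
$$
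\sup_y\big|E[V\mathbf 1\{W>y\}]-E[VW]\phi(y)\big|\lesssim\|V\|_2(\gamma+\sqrt\rho).
$$

**Proof.** By linearity we may assume that $V=J_dV$ with $1\le d\le7$ and $\|V\|_2=1$. Put $\epsilon=\gamma+\sqrt\rho$ and $\psi(w)=(w-y)_+^2/2$. Taylor's formula gives
$$
\big|\mathcal N\psi(W)-4W\psi'(W)+4\Gamma\mathbf 1\{W>y\}\big|\le M:=\sum_tE'\big[(\Delta_tW)^2|\Delta_t\mathbf 1\{W>y\}|\big].
$$
Lemma 5 gives $EM\lesssim\rho$, and $0\le M\le8\Gamma$. Thus $EM^2\le8EM+8\gamma\|M\|_2$, and so $\|M\|_2\lesssim\epsilon$. Multiplying by $V$ and using the self-adjointness of $\mathcal N$, we obtain
$$
d\,E[V\psi(W)]=4E[VW\psi'(W)]-4E[V\mathbf 1\{W>y\}]+O(\epsilon).
$$

Let $G(y)=E[V(W-y)_+^2]/2$. Its derivative $G'(y)=-E[V(W-y)_+]$ is Lipschitz and has right derivative $G''(y)=E[V\mathbf 1\{W>y\}]$. Since $w\psi'(w)=2\psi(w)+y\psi'(w)$, the last display becomes
$$
G''(y)+yG'(y)-cG(y)=O(\epsilon),\qquad c=2-d/4\ge1/4, \tag{13}
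$$
uniformly in $y$.

The function $G_0(y)=\phi(y)-y(1-\Phi(y))$ satisfies $G_0''=\phi$ and $G_0''+yG_0'-G_0=0$. Moreover, $E[VW]=0$ unless $d=4$, in which case $c=1$. Hence $F=G-E[VW]G_0$ also satisfies (13).

By dominated convergence, $F(y)\to0$ as $y\to\infty$. Using $EV=0$, we likewise get $F(y)\to E[VW^2]/2$ as $y\to-\infty$. This limit is $O(\gamma)$ by (12).

At a point where $F$ attains its maximum, $F'=0$ and $F''\le0$, so (13) bounds $F$ above by a constant times $\epsilon$. The same argument at a minimum, together with the two limits, gives $\sup|F|\lesssim\epsilon$. Consequently $F''+yF'=O(\epsilon)$.

By the mean value theorem, $|F'(y_0)|\lesssim\epsilon$ for some $y_0\in[0,1]$. Integrating $(e^{y^2/2}F')'=O(\epsilon e^{y^2/2})$ from $y_0$ gives
$$
|F'(y)|\lesssim\epsilon\,e^{-y^2/2}\Big(1+\int_0^{|y|}e^{z^2/2}dz\Big)\lesssim\frac\epsilon{1+|y|}.
$$
Thus $F''=O(\epsilon)$, which is the assertion. ∎

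**Proof of Lemma 1.** *Normalization.* The left side of the asserted inequality is $O(1+|b|+|\sigma^2-1|+\gamma\sigma)$. The inequality is therefore trivial if $|\sigma^2-1|>1/2$ or if one of $|b|,\gamma,\rho,\eta,\ell$ exceeds one. We exclude these cases.

It is then enough to treat $b=0$ and $\sigma=1$. The general case follows by applying that result to $(W,L,R)/\sigma$ at the point $(x-b)/\sigma$ and expanding in $(b,\sigma^2)$ around $(0,1)$. The derivatives involved are bounded uniformly in $x$, and $|EW^3|\lesssim\gamma$. The expansion thus costs $O(b^2+(\sigma^2-1)^2+\gamma^2)$.

*Stein's equation.* Let $f$ be the bounded solution of
$$
f'(w)=wf(w)+\mathbf 1\{w\le x\}-\Phi(x),
$$
where the equation also defines $f'(x)$. We use the following standard facts (Chen et al., 2011, Lemmas 2.2 and 2.3 and their proofs): $0<f\le1$, $|f'|\le1$, and $wf(w)$ increases from $\Phi(x)-1$ to $\Phi(x)$. In particular, $f$ is unimodal, and $f$ and $f'$ vanish at $\pm\infty$. Hence there are signed measures $\mu_0,\mu_1$ of total variation at most two with
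$$
f(w)=\int\mathbf 1\{w>y\}\,\mu_0(dy),\qquad f'(w)=\int\mathbf 1\{w>y\}\,\mu_1(dy). \tag{14}
$$

Put $Z=W+L+R$ and $q_t=\int_0^1f'(Z-s\Delta_tZ)\,ds$. Then $\Delta_tf(Z)=q_t\Delta_tZ$, $|q_t|\le1$, and
$$
|q_t-f'(Z)|\le\int|\Delta_t\mathbf 1\{Z>y\}|\,|\mu_1|(dy).
$$
By (3),
$$
\begin{aligned}
8E[Wf(Z)]-2E[Lf(Z)]&=\sum_tE[q_t(\Delta_tW-\Delta_tL)(\Delta_tW+\Delta_tL+\Delta_tR)]\\
&=\sum_tE[q_t(\Delta_tW)^2]+O(\ell^2+\eta)\\
&=8E[\Gamma f'(Z)]+O(\rho+\ell^2+\eta).
\end{aligned}
$$
The last step uses Lemma 5 with $U=L+R$, together with
$$
\min\{|\Delta_tW|,|\Delta_tU|\}^2\le2(\Delta_tL)^2+2|\Delta_tW\Delta_tR|.
$$
Inserting this in Stein's equation gives, uniformly in $x$,
$$
P(Z\le x)-\Phi(x)=-E[(\Gamma-1)f'(Z)]-\tfrac54E[Lf(Z)]+O(\rho+\ell^2+\eta). \tag{15}
$$

*The linear term.* Since $E[LW]=0$, Lemma 6 and (14) give $|E[Lf(W)]|\lesssim\ell(\gamma+\sqrt\rho)$. Also $|f(Z)-f(W)|\le|L|+\min\{|R|,1\}$. Hence
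$$
|E[Lf(Z)]|\lesssim\ell(\gamma+\sqrt\rho+\ell+\sqrt\eta)\lesssim\gamma^2+\rho+\ell^2+\eta. \tag{16}
$$

*Replacing $f'(Z)$ by $f'(W)$.* For a random variable $U'$, let
$$
\Pi(U')=\sup_yE|\mathbf 1\{W+U'>y\}-\mathbf 1\{W>y\}|.
$$
By (14) and $|f'|\le1$,
$$
\|f'(W+U')-f'(W)\|_2^2\le4\Pi(U'). \tag{17}
$$
Let $U=L+R$. If $U'=|U|$ or $U'=-|U|$, then $\Pi(U')$ is the Kolmogorov distance between $W+U'$ and $W$. Moreover,
$$
E|U'|+\sum_tE|\Delta_tW\Delta_tU'|\lesssim\ell+\eta .
$$
Apply (15) with $(L,R)$ replaced by $(0,U')$ and by $(0,0)$, and subtract. With (17) this gives
$$
\Pi(U')\lesssim\gamma\sqrt{\Pi(U')}+\rho+\ell+\eta .
$$
It follows that $\Pi(U)\le\Pi(|U|)+\Pi(-|U|)\lesssim\gamma^2+\rho+\ell+\eta$. Using (17) once more,
$$
|E[(\Gamma-1)(f'(Z)-f'(W))]|\lesssim\gamma^2+\rho+\eta+\gamma\sqrt\ell. \tag{18}
$$

*The skewness term.* Lemma 6 with $V=\Gamma-1$, combined with (12) and (14), yields
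$$
E[(\Gamma-1)f'(W)]=\frac{EW^3}2\int\phi\,d\mu_1+O(\gamma^2+\rho). \tag{19}
$$
Let $N$ be standard normal. Since $\phi(y)=E[N\mathbf 1\{N>y\}]$, we have
$$
\int\phi\,d\mu_1=E[Nf'(N)]=E[(N^2-1)f(N)].
$$
Multiply Stein's equation by $(w^3-3w)\phi(w)$ and integrate by parts. This gives $3E[(N^2-1)f(N)]=(x^2-1)\phi(x)$. The main term in (19) is therefore $EW^3(x^2-1)\phi(x)/6$. Substituting (16), (18) and (19) into (15) proves the lemma. ∎

## C Proofs of Theorems 2 and 3

Let $\Omega_n$ be the event on which both $\|\hat{\mathcal C}_n(0)-\mathcal C\|_{\rm HS}$ and $|\hat\tau_1-\tau_1|$ are at most $n^{-1/4}$. Lemma 2 gives $P(\Omega_n^c)\lesssim n^{-1/2}$. For $r\ge2$, the Schatten $r$-norm is bounded by the Hilbert–Schmidt norm. Hence on $\Omega_n$ we have $\hat\tau_r=\tau_r+O(n^{-1/4})$ for $r\le4$, with non-random constants. It follows that on $\Omega_n$,
$$
|\hat h_n-h_n|+|\hat v_n-v_n|+|\hat\kappa_n-\kappa_n|+h_n|\hat\beta_n^*-\beta_n^*|\lesssim\delta_nn^{-1/4}\le\delta_n^2+n^{-1/2}. \tag{20}
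$$
By (1) and Taylor's formula, we also have
$$
\Psi_n(x+e)=\Psi_n(x)+e\,\phi(x)+O(\delta_n^2)\qquad\text{whenever }e=O(\delta_n). \tag{21}
$$

**Proof of Theorem 2.** Let $\beta$ be $\beta_n$ or $\hat\beta_n^*$, and in the second case put $\beta_n=\beta_n^*$. The transformation is increasing in $T_n$. On $\Omega_n$, for large $n$, the inequality $T_n^\beta\le x$ is equivalent to $T_n\le\hat x$, where
$$
\hat x=\frac{\{1+\beta\hat h_nx+\beta(\beta-1)\hat h_n^2/2\}^{1/\beta}-1}{\hat h_n}
=x+\frac{(1-\beta)\hat h_n}2(x^2-1)+O(1/p).
$$
The remainder is uniform over bounded $\beta$, including the limit $\beta=0$. By (20), on $\Omega_n$ the threshold $\hat x$ lies between two non-random numbers of the form
$$
x+\frac{(1-\beta_n)h_n}2(x^2-1)+O(\delta_n^2+n^{-1/2}).
$$
Apply Theorem 1 and (21) at these two numbers. The coefficient $\kappa_n/6$ of $x^2-1$ is replaced by $\kappa_n/6-(1-\beta_n)h_n/2$. Since $C_n/A_1\to1$ and $D_n/A_2\to1$,
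$$
\frac{\kappa_n}{3h_n}=\frac23\Big(\frac{\tau_1\tau_3}{\tau_2^2}\Big)^2\frac{C_nA_3}{D_n^2}=1-\beta_n^*+o(1).
$$
The new coefficient is thus $(\beta_n-\beta_n^*)h_n/2+o(\delta_n)$, as claimed. ∎

**Proof of Theorem 3.** By (5), outside an event of probability $O(1/n)$, the inequality $T_n^\circ\le x$ is equivalent to $W+R_1-x\omega\le x$. Apply Lemma 1 given $\mathcal G$ with $b=0$, $L=0$ and $R=R_1-x\omega$. The estimates leading to (9) give
$$
P(T_n^\circ\le x)=\Phi(x)-\phi(x)\Big\{\frac{v_n}2x+\frac{\kappa_n}6(x^2-1)\Big\}+O\big(\delta_n^2+(1+|x|)n^{-1/2}\big).
$$
This holds for every $\alpha>1/2$, because $\Lambda$ is absent. By (20), on $\Omega_n$ the critical value $\hat z_n$ lies between two non-random numbers of the form
$$
z+\frac{v_n}2z+\frac{\kappa_n}6(z^2-1)+O(\delta_n^2+n^{-1/2}).
$$
By the Taylor expansion (21), with $b_n$ replaced by zero, the distribution function of $T_n^\circ$ equals $\Phi(z)+O(\delta_n^2+n^{-1/2})$ at both numbers. Since $P(\Omega_n^c)\lesssim n^{-1/2}$, the theorem follows. ∎
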